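# How Far Within? Exact Rank Thresholds Between Low-Rank and Full Fine-Tuning of Multi-Head Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2025) show that Parameter-Efficient Fine-Tuning (PEFT) reaches a measure-zero, and hence strict, subset of the weights available to Full Fine-Tuning (FFT). Different weights can compute the same function, so this leaves open how far the two claims hold for functions. We determine both limits for LoRA on softmax attention of width $d$ with $H\ge2$ heads, for all invertible pretrained weights. At every depth, the measure-zero claim holds exactly for ranks $r<d(1-1/\sqrt{2H})$. When the head size is even, the transition is abrupt: at the first even rank outside this range, LoRA reproduces almost every fully fine-tuned model exactly. For one layer, the strict-subset claim holds exactly for $r<d(1-1/(2H))$. Between the two thresholds, some targets can be approached only by adapters whose norms diverge.

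## 1 Introduction

LoRA [2] adapts a pretrained model by adding a matrix of rank at most $r$ to each selected weight matrix. Liu et al. [1] compare such methods with FFT. Their Theorem 1 says that a PEFT method with few parameters covers a measure-zero subset of weight space. Their Theorem 3 proposes a critical rank beyond which extra parameters bring little benefit.

Weight space cannot tell us how far these statements extend. A LoRA update of a $d\times d$ matrix lies in a null set for every $r<d$. However, each attention head can change its internal basis without changing its output. LoRA therefore needs to reach only one of the many weight settings that compute the target.

Zeng and Lee [3] showed, under non-singularity assumptions, that rank $\lceil d/2\rceil$ suffices when every head has its own $d\times d$ matrices and its own adapters. In standard attention, the heads are slices of one matrix and share one adapter. We show that rank $d/2$ then fails for $H\ge3$, and we find the ranks that replace it. Our contributions are as follows.

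- We prove that below $r_c=d-d/\sqrt{2H}$, LoRA cannot approach almost any FFT model, even with unbounded adapters.
- We prove that this bound is exact. From $r_c$ on, LoRA reproduces an open set of FFT models. If the rank and head size are even, it reproduces almost all of them. This is the main result, and its proof uses topology to guarantee *real* solutions of the matching equations.
- We prove that reproducing *every* FFT layer takes rank exactly $r_e=\lceil d-d/(2H)\rceil$.
- We construct a bounded target for which, below $r_e$, score error $\varepsilon$ forces weights of norm $\Omega(\varepsilon^{-1/2})$.

## 2 Birds-eye View of Attention Fine-Tuning

**Full Fine-Tuning.** Let $d=Hm$, where $m$ is the head size. For a matrix or vector with $d$ rows, the subscript $h$ denotes its $h$-th block of $m$ rows. A $d\times d$ matrix is *block diagonal* if it consists of $H$ diagonal blocks of size $m\times m$.

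An attention layer has four matrices $Q,K,V,O\in\mathbb R^{d\times d}$. Here $O$ is the transposed output projection, and the softmax scale is absorbed into $Q$. On a sequence $X=(x_1,\dots,x_n)$ of any length, the layer computes

$$
\mathrm{Attn}(X)_i=\sum_{h=1}^H\sum_j \operatorname{softmax}_j(x_i^\top S_hx_j)\,T_hx_j,
\qquad S_h=Q_h^\top K_h,\quad T_h=O_h^\top V_h. \tag{1}
$$

A causal mask is allowed. We call $S_h$ the score matrix of head $h$.

The network $f_\theta$ has $N$ blocks, and block $\ell$ sends $x_i$ to $\varphi_\ell(x_i+\mathrm{Attn}_\ell(X)_i)$. The tokenwise maps $\varphi_\ell:\mathbb R^d\to\mathbb R^d$ are fixed. We assume that they are analytic, definable in the real exponential field, and have Jacobian determinant not identically zero. Examples are the identity and residual SiLU or tanh feed-forward blocks with generic weights.

FFT trains all attention weights:

$$\mathcal F_{\rm full}=\{f_\theta:\theta\in\mathbb R^{4Nd^2}\}.$$

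**Low-Rank Fine-Tuning.** Fix pretrained weights $\theta^0$ whose $4N$ matrices are invertible. Let $\Theta_r$ be the set of weights in which each matrix differs from its pretrained value by a matrix of rank at most $r\le d$. Put

$$\mathcal F_r=\{f_\theta:\theta\in\Theta_r\},\qquad \mathcal R_r=\{\theta\in\mathbb R^{4Nd^2}:f_\theta\in\mathcal F_r\}.$$

Thus $\mathcal R_r$ is the set of FFT weights whose function LoRA can reproduce. For functions, the two claims of [1] read "$\mathcal R_r$ has Lebesgue measure zero" and "$\mathcal F_r\ne\mathcal F_{\rm full}$".

For every invertible block-diagonal $G$, the substitution

$$(Q,K)\mapsto(G^{-1}Q,\;G^\top K) \tag{2}$$

preserves all $S_h$. The same holds for $(O,V)$ and the $T_h$. We write

$$s=d-r,\qquad r_c=d-\frac d{\sqrt{2H}},\qquad r_e=d-\Big\lfloor\frac m2\Big\rfloor.$$

The condition $r\ge r_c$ is equivalent to $2s^2\le Hm^2$.

## 3 Theory

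We first extend the measure-zero claim to all ranks below $r_c$ (Theorem 1) and show that it extends no further (Theorem 2). We then find where strict inclusion ends (Theorem 3) and describe the instability that remains until that point (Theorem 4).

**Theorem 1** *(Rank Lower Bound).* Let $r<r_c$. There is a set $\mathcal D$ of at most $4Nd^2$ input sequences such that, for almost every $\theta$,

$$\inf_{\theta'\in\Theta_r}\sum_{X\in\mathcal D}\|f_{\theta'}(X)-f_\theta(X)\|^2>0.$$

In particular, $\mathcal R_r$ has measure zero (proof in Appendix B.2).

FFT fits these data with zero loss. The theorem comes from a dimension count: each layer loses $4s^2$ dimensions to the rank constraints, and the symmetry (2) can make up for only $2Hm^2$.

**Theorem 2** *(Exact Critical Rank).* Let $H\ge2$ and $r\ge r_c$. Then the following hold (proof in Appendix B.3).

1. The set $\mathcal R_r$ has interior points arbitrarily close to $\theta^0$.
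2. If $m$ and $r$ are even, the complement of $\mathcal R_r$ has measure zero.

Under the hypotheses of part 2, $\mathcal R_r$ is dense. LoRA and FFT then have the same infimum for every continuous loss on every finite dataset. By Theorem 1, this fails below $r_c$. For even $m$, the critical rank over all such tasks is therefore $\lceil r_c\rceil$ if that number is even, and is $\lceil r_c\rceil$ or $\lceil r_c\rceil+1$ otherwise. These values do not depend on the depth or the pretrained weights.

A dimension count does not prove Theorem 2. The symmetries might act in dependent directions, and the matching equations might have only complex solutions. The second obstruction does occur: for $d=H=2$ and $r=r_c=1$, both $\mathcal R_r$ and its complement can have positive measure (Appendix B.6).

**Theorem 3** *(End of Strict Inclusion).* Let $H\ge1$. If $r\ge r_e$, then $\mathcal F_r=\mathcal F_{\rm full}$. For $N=1$ and $\varphi_1=\mathrm{id}$, the converse also holds (proof in Appendices B.4 and B.5).

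The theorem places no non-singularity condition on the target. For $H=1$ it gives the rank $\lceil d/2\rceil$ of [3].

The last result uses *pretrained coordinates*. These replace $Q$, $K$ and $S_h$ by $Q(Q^0)^{-1}$, $K(K^0)^{-1}$ and $(Q^0)^{-\top}S_h(K^0)^{-1}$. The change preserves the ranks of updates and makes $Q^0=K^0=I$. Matrix norms are spectral.

**Theorem 4** *(Instability Below Equality).* Let $N=1$, $\varphi_1=\mathrm{id}$ and $r<r_e$. There is a target $\theta^*$, with query and key blocks of norm at most $3$ in pretrained coordinates, for which the following hold (proof in Appendix B.5).

1. Suppose the score matrices of $\theta\in\Theta_r$ are within $\varepsilon\in(0,1]$ of those of $\theta^*$, in some order. Then a query or key block of $\theta$ has norm at least $1/(6\sqrt{H\varepsilon})$.
2. We have $f_{\theta^*}\notin\mathcal F_r$. Every sequence in $\Theta_r$ whose functions converge pointwise to $f_{\theta^*}$ has norm tending to infinity.

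Such approximations exist whenever Theorem 2(2) applies. A suitable disturbance of norm $\delta$ in one block moves a score matrix of the approximation by at least $\delta/(6\sqrt{H\varepsilon})$. At $\theta^*$, any such disturbance moves it by at most $3\delta$. This gives one precise sense in which LoRA can be more sensitive than FFT, as [1] suggests, and the ratio is unbounded.

## 4 Numerical Illustration

We ran no experiments. The table evaluates the thresholds at the attention shapes of three models studied in [1]. It uses only their widths and head counts.

| Shape | $d$ | $H$ | $d/2$ | Measure zero exactly for | Full measure for | $r_e$ |
|---|---|---|---|---|---|---|
| RoBERTa-base | 768 | 12 | 384 | $r\le611$ | $r\ge612$ | 736 |
| RoBERTa-large | 1024 | 16 | 512 | $r\le842$ | $r\ge844$ | 992 |
| OPT-13B | 5120 | 40 | 2560 | $r\le4547$ | $r\ge4548$ | 5056 |

A rank-$r$ adapter stores $2rd$ numbers. For $H\ge3$, LoRA therefore needs more trainable parameters than FFT before it reproduces a positive-measure set of FFT models.

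## 5 Related Work

**Expressive Power of LoRA.** The closest result is that of Zeng and Lee [3], who ask for the minimum rank and prove the sufficient condition described in Section 1. Conangla Planes [4] bounds the attention error at each rank for a given target, including fused multi-head and joint query/key updates. That paper also finds a gap between exact and limiting representation, caused by softmax saturation. The target in Theorem 4 has bounded score matrices. Nguyen-Chi et al. [5] give rank bounds for individual heads and projections in a study of the loss landscape. Li et al. [6] count dimensions of PEFT families modulo their symmetries. To our knowledge, neither $r_c$ nor the multi-head threshold $r_e$ has appeared before.

**Symmetries of Attention.** The symmetry (2) and the generic identifiability of one layer are known; see Tran et al. [7] and Kim and Kim [8]. Lemma 5 is a form of those results, included for completeness. Probing with repeated tokens and rational interpolation also appears in [8].

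**Real Solutions of Rank Conditions.** Bernstein, Blekherman and Sinn [9] show that changing the diagonal of a generic $n\times n$ matrix gives corank $\lfloor\sqrt n\rfloor$ over $\mathbb C$, and that this can fail over $\mathbb R$. Dressler and Krone [10] guarantee real corank logarithmic in $n$ for diagonals and for bands of fixed width. Proposition 6 treats two simultaneous conditions with even diagonal blocks. There, every even corank allowed by the dimension count is attained over $\mathbb R$.

We take from Fehér and Matszangosz [12] the idea of using a circle action to compare an even real problem with a complex problem of half the size. The case $H=2$, $s=m$ of our matrix problem is their four-subspace problem [11]. The count in Lemma 7 is in the style of Schofield's work on general quiver representations [13].

## Conclusion

For multi-head attention, the measure-zero and strict-subset claims end at different ranks. The first ends when the fraction of rank omitted falls to $1/\sqrt{2H}$. For one layer, the second ends when it falls to $1/(2H)$. Both thresholds approach full rank as the number of heads grows.

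## A Limitations

The model has no attention biases, normalization layers, rotary embeddings or grouped queries. Both methods leave the feed-forward maps fixed. The converse in Theorem 3 is proved for one layer.

When $m$ is even and $\lceil r_c\rceil$ is odd, we prove positive measure at that one rank but do not decide whether the measure is full. For odd $m$, we do not determine the full-measure threshold.

The results concern representation. They do not bound the size of the gap in Theorem 1 or give a training algorithm, and practical tasks may have far more structure than a generic target.

## B Proofs

### B.1 Repeated-Token Probes

Let $X_k(x,y)=(y,\dots,y,x)$, with $k\ge0$ copies of $y$, and put $z=y-x$. By (1), the attention output at the last token is

$$\sum_hT_hx+k\sum_h\frac{T_hz}{k+\exp(-x^\top S_hz)}. \tag{3}$$

**Lemma 5.** Suppose a layer has distinct $S_h$ and nonzero $T_h$. Every $H$-head layer computing the same function has the same pairs $(S_h,T_h)$, up to order.

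*Proof.* Let the other layer have pairs $(S'_h,T'_h)$. For each score matrix $S$ occurring in either layer, put

$$D(S)=\sum_{h:S_h=S}T_h-\sum_{h:S'_h=S}T'_h.$$

Subtracting the case $k=0$ of (3) gives

$$\sum_S\frac{D(S)z}{k+\exp(-x^\top Sz)}=0\qquad(k\ge1).$$

This rational function of $k$ vanishes identically. For generic $(x,z)$ its denominators are distinct, so each $D(S)z=0$. Hence each $D(S)=0$.

Since $T_h\neq0$, each of the $H$ distinct matrices $S_h$ occurs among the $H$ matrices $S'_h$. Each therefore occurs once, with the same $T_h$. ∎

### B.2 Rank Lower Bound

*Proof of Theorem 1.* Put $\rho=N(4d^2-2Hm^2)$. We first find probes whose outputs have Jacobian rank at least $\rho$.

**Step 1: linearize in the output weights.** Let $\theta[\eta]$ be $\theta$ with every $O$ multiplied by $\eta$. The function $f_{\theta[0]}$ does not depend on $\theta$. On each input, the last-token output of $(f_{\theta[\eta]}-f_{\theta[0]})/\eta$ extends to a function $g_\eta(\theta)$ that is analytic in $(\eta,\theta)$, including at $\eta=0$.

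Let $\psi_\ell=\varphi_{\ell-1}\circ\dots\circ\varphi_1$, with $\psi_1=\mathrm{id}$. The regular points of each $\varphi_\ell$ are open and dense. So there is a nonempty open set on which $\psi_1,\dots,\psi_{N+1}$ are nowhere zero and are diffeomorphisms onto their images.

Choose $x\ne y$ in this set, and put

$$x_\ell=\psi_\ell(x),\qquad z_\ell=\psi_\ell(y)-\psi_\ell(x),\qquad J_\ell=D(\varphi_N\circ\dots\circ\varphi_\ell)(x_\ell).$$

The vectors $x_\ell,z_\ell$ are nonzero and $J_\ell$ is invertible. Tokens do not interact at $\eta=0$. On the input $X_k(x,y)$, the chain rule and (3) therefore give

$$g_0=\sum_{\ell,h}J_\ell T_{\ell h}x_\ell+k\sum_{\ell,h}\frac{J_\ell T_{\ell h}z_\ell}{k+\lambda_{\ell h}},\qquad \lambda_{\ell h}=\exp(-x_\ell^\top S_{\ell h}z_\ell).$$

**Step 2: compute the rank.** Choose a generic $\theta$. Its matrices are invertible, the $\lambda_{\ell h}$ are distinct, and every $T_{\ell h}z_\ell$ is nonzero. These properties persist for nearby $(x,y)$.

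Suppose a tangent vector $\dot\theta$ is killed by the differential of $g_0$ on all these probes. Subtracting the case $k=0$ gives, for all $k\ge1$,

$$\sum_{\ell,h}\left[\frac{J_\ell\dot T_{\ell h}z_\ell}{k+\lambda_{\ell h}}+\frac{\lambda_{\ell h}(x_\ell^\top\dot S_{\ell h}z_\ell)\,J_\ell T_{\ell h}z_\ell}{(k+\lambda_{\ell h})^2}\right]=0.$$

Uniqueness of partial fractions gives $\dot T_{\ell h}z_\ell=0$ and $x_\ell^\top\dot S_{\ell h}z_\ell=0$. The pair $(x_\ell,z_\ell)$ ranges over an open set, so $\dot S_{\ell h}=\dot T_{\ell h}=0$.

The blocks $Q_h,K_h$ have full row rank. Multiplying $\dot Q_h^\top K_h+Q_h^\top\dot K_h=0$ by a right inverse of $K_h$ shows that $\dot Q_h=MQ_h$ for some $m\times m$ matrix $M$. It follows that $\dot K_h=-M^\top K_h$. The same argument applies to $(O_h,V_h)$.

The common kernel thus has dimension at most $2NHm^2$. Hence some set $\mathcal D$ of at most $\rho$ probes gives $g_0$ Jacobian rank at least $\rho$. The same holds for $g_\eta$ with small $\eta\ne0$.

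Consequently the analytic map $\Psi(\theta)=(f_\theta(X))_{X\in\mathcal D}$ has rank at least $\rho$ at $\theta[\eta]$. It therefore has rank at least $\rho$ on a dense open set.

**Step 3: compare dimensions.** The real exponential field is o-minimal [14]. We use the following standard facts about definable sets and maps in an o-minimal structure [15].

- Maps do not increase dimension, and injective maps preserve it.
- Taking the closure preserves dimension.
- A set of positive Lebesgue measure has interior points.

The map $\Psi$ is definable. Since $r<r_c$, we have $\dim\Theta_r=4N(d^2-s^2)<\rho$. So $C=\overline{\Psi(\Theta_r)}$ has dimension less than $\rho$.

If $\Psi^{-1}(C)$ had positive measure, it would contain a ball around a point where $\Psi$ has rank at least $\rho$. Then $\Psi$ would map a small $\rho$-dimensional affine disc injectively into $C$, which is impossible. Thus $\Psi(\theta)$ lies outside the closed set $C$ for almost every $\theta$. ∎

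### B.3 Exact Critical Rank

Call a pair $(A^{(1)},A^{(2)})$ of real $d\times d$ matrices *solvable* if some invertible real block-diagonal $G$ satisfies

$$\dim\ker(G-A^{(i)})\ge s\qquad(i=1,2).$$

**Proposition 6.** Let $H\ge2$, $s\ge1$ and $2s^2\le Hm^2$. The set of solvable pairs has interior points arbitrarily close to $(I,I)$. If $m$ and $s$ are even, almost every pair is solvable.

*Proof of Theorem 2 from Proposition 6.* The case $s=0$ is trivial. For invertible $Q,K$, put

$$A^{(1)}=Q(Q^0)^{-1},\qquad A^{(2)}=(K^0K^{-1})^\top.$$

This is a diffeomorphism of pairs of invertible matrices, and it sends $(Q^0,K^0)$ to $(I,I)$. Moreover,

$$G^{-1}Q-Q^0=G^{-1}(A^{(1)}-G)Q^0,\qquad G^\top K-K^0=(G-A^{(2)})^\top K.$$

For a solvable pair, (2) thus makes both updates have rank at most $r$ without changing the function. Apply this separately to $(Q,K)$ and $(O,V)$ in every layer. If $m$ and $r$ are even, so is $s=Hm-r$. ∎

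The proof of Proposition 6 uses three lemmas. The first shows that the symmetry supplies enough independent directions.

**Lemma 7.** Let $H\ge2$, $s\geq1$ and $2s^2\le Hm^2$. There are real $d\times s$ matrices $L^{(1)},L^{(2)},R^{(1)},R^{(2)}$ for which

$$\Gamma\mapsto\big(L^{(1)\top}\Gamma R^{(1)},\;L^{(2)\top}\Gamma R^{(2)}\big) \tag{4}$$

maps the block-diagonal matrices onto all pairs of $s\times s$ matrices.

*Proof.* Surjectivity means that some minor is nonzero. Each minor is a real polynomial in the entries, so it suffices to find complex matrices.

Put $L=[L^{(1)}\ L^{(2)}]$ and $R=[R^{(1)}\ R^{(2)}]$. By duality, (4) fails to be onto exactly when some nonzero $Y=\operatorname{diag}(Y^{(1)},Y^{(2)})$, with $s\times s$ blocks, satisfies

$$L_hYR_h^\top=0\qquad(h=1,\dots,H). \tag{5}$$

Fix the ranks $c_1,c_2$ of the two blocks, and put $c=c_1+c_2\ge1$. Such matrices $Y$ form a variety of dimension

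$$c_1(2s-c_1)+c_2(2s-c_2)\le2sc-c^2/2.$$

Fix $Y$ and $h$. For $0\le j\le\min(c,m)$, the condition $\operatorname{rank}(YR_h^\top)=j$ has codimension $(c-j)(m-j)$ in the space of $R_h$. Equation (5) then imposes $mj$ independent linear conditions on $L_h$. The total is $mc-j(c-j)$, which is at least

$$\chi(c)=\begin{cases}mc-c^2/4,&c\le2m,\\ m^2,&c\ge2m.\end{cases}$$

Different heads involve disjoint variables. For fixed $Y$, the solutions $(L,R)$ of (5) therefore have codimension at least $H\chi(c)$.

We claim that $H\chi(c)\ge2sc-c^2/2$. For $c\ge2m$, this follows from $2sc-c^2/2\le2s^2\le Hm^2$. For $c\le2m$, the assumption $H\ge2$ gives

$$\frac{H\chi(c)}c+\frac c2=Hm-\frac{(H-2)c}4\ge m\Big(\frac H2+1\Big)\ge m\sqrt{2H}\ge2s.$$

So the variety of triples $(Y,L,R)$ satisfying (5) has dimension at most that of the space of pairs $(L,R)$. Every nonempty fiber of its projection to that space has positive dimension, because $Y$ can be rescaled. The image therefore lies in a proper subvariety. There are finitely many pairs $(c_1,c_2)$, so a generic $(L,R)$ avoids all these images. ∎

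**A compact formulation.** For $\mathbb F=\mathbb R$ or $\mathbb C$, let

$$\mathcal M_{\mathbb F}(m,s)=\mathrm{Gr}(m,\mathbb F^{2m})^H\times\mathrm{Gr}(s,\mathbb F^{Hm})^2,$$

where $\mathrm{Gr}(a,U)$ is the Grassmannian of $a$-dimensional subspaces of $U$. Write its points as $(\Lambda_1,\dots,\Lambda_H,P^{(1)},P^{(2)})$. Let $E_{\mathbb F}(m,s)$ be the vector bundle with fiber

$$\bigoplus_{i=1}^2\operatorname{Hom}_{\mathbb F}\Big(P^{(i)},\ \bigoplus_h\mathbb F^{2m}/\Lambda_h\Big).$$

Over $\mathbb F$, the base has dimension $Hm^2+2s(d-s)$ and the bundle has rank $2sd$. The difference is $Hm^2-2s^2\ge0$.

A pair $Z$ of linear maps $Z^{(i)}:\mathbb F^d\to\bigoplus_h\mathbb F^{2m}$ defines a section $\sigma_Z$: restrict $Z^{(i)}$ to $P^{(i)}$ and pass to the quotients. At each point, $Z\mapsto\sigma_Z$ maps linearly onto the fiber. By parametric transversality, $\sigma_Z$ is transverse to the zero section for almost every $Z$. The same holds for its restriction to any fixed submanifold.

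Write $Z^{(i)}v=\big((C^{(i)}v)_h,(B^{(i)}v)_h\big)_h$ with $d\times d$ matrices $C^{(i)},B^{(i)}$. On the chart where each $\Lambda_h$ is a graph $\{(a,G_ha)\}$, identify $\mathbb F^{2m}/\Lambda_h$ with $\mathbb F^m$ by $(a,b)\mapsto G_ha-b$. With $G=\operatorname{diag}(G_1,\dots,G_H)$, the section becomes

$$\sigma_Z=\big((GC^{(i)}-B^{(i)})|_{P^{(i)}}\big)_{i=1,2}. \tag{6}$$

**Lemma 8.** Under the hypotheses of Lemma 7, and over either field, there are $Z$ with $C^{(i)}=I$ and $B^{(i)}$ arbitrarily close to $I$ such that $\sigma_Z$ has a transverse zero with $G=I$.

*Proof.* Take the matrices of Lemma 7. Surjectivity forces each to have rank $s$. Choose $D^{(i)}$ with kernel $\operatorname{im}R^{(i)}$ and image $\ker L^{(i)\top}$. Put $B^{(i)}=I-\eta D^{(i)}$ for any $\eta\ne0$.

Then (6) vanishes at $G=I$, $P^{(i)}=\operatorname{im}R^{(i)}$. Its derivative there is

$$(\dot G,\dot R^{(1)},\dot R^{(2)})\mapsto\big(\dot GR^{(i)}+\eta D^{(i)}\dot R^{(i)}\big)_{i=1,2}.$$

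The second summand supplies every matrix killed by $L^{(i)\top}$. Modulo these matrices, the derivative is (4), which is onto. ∎

**Lemma 9.** Under the hypotheses of Lemma 7, if $m$ and $s$ are even, every continuous section of $E_{\mathbb R}(m,s)$ has a zero.

*Proof.* Write $\mathcal M=\mathcal M_{\mathbb R}(m,s)$ and $E=E_{\mathbb R}(m,s)$. Both $T\mathcal M$ and $E$ are sums of bundles $\operatorname{Hom}(U,U')$ with $U,U'$ of even rank. They are orientable, because

$$w_1(\operatorname{Hom}(U,U'))=\operatorname{rank}(U')\,w_1(U)+\operatorname{rank}(U)\,w_1(U')=0.$$

It suffices to show that the Euler class $e(E)$ is nonzero.

**Step 1: a circle action.** Identify $\mathbb R^{2m}=\mathbb C^m$ and $\mathbb R^d=\mathbb C^{d/2}$. Multiplication by unit complex numbers $\zeta$ acts on $\mathcal M$ and $E$. A real subspace is fixed exactly when it is complex. The fixed set is therefore

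$$F=\mathcal M_{\mathbb C}(m/2,s/2).$$

Put $E'=E_{\mathbb C}(m/2,s/2)$, $n=\dim_{\mathbb C}F$, $b=\operatorname{rank}_{\mathbb C}E'$ and $\kappa=n-b\ge0$. Then $\mathcal M$ has real dimension $4n$, and $E$ has real rank $4b$.

A real-linear map between complex spaces splits into a linear and an antilinear part. The action $\phi\mapsto\zeta\phi\zeta^{-1}$ fixes the first part and multiplies the second by $\zeta^2$. Hence the normal bundle $\nu$ of $F$ is complex of rank $n$ and weight $2$. Likewise $E|_F=E'\oplus E''$, where $E'$ has weight $0$ and $E''$ is complex of rank $b$ and weight $2$.

Let $\tau$ be the degree-two generator of circle-equivariant cohomology, and mark equivariant classes with a tilde. Up to orientation signs,

$$\tilde e(\nu)=(2\tau)^n+\cdots,\qquad \tilde e(E)|_F=c_b(E')\big((2\tau)^b+\cdots\big). \tag{7}$$

The omitted terms have positive degree in $H^*(F;\mathbb R)$.

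**Step 2: localization.** Let $\mathcal S$ be the sum of the $H+2$ tautological bundles on $\mathcal M$, and let $p_1$ denote the first Pontryagin class. Over $F$, the bundle $\mathcal S$ is complex of weight $1$. Let $\xi_1,\dots,\xi_t$ be its Chern roots. The class $\omega=-c_1(\mathcal S|_F)$ is a Kähler class, since it is the hyperplane class of the Plücker–Segre embedding.

Define $\alpha=t\tau^2-\tilde p_1(\mathcal S)$. Then

$$\alpha|_F=t\tau^2-\sum_j(\xi_j+\tau)^2=2\tau\omega-\sum_j\xi_j^2. \tag{8}$$

We use the Atiyah–Bott–Berline–Vergne formula [16]. For a circle action on a closed oriented manifold $\mathcal M$, with fixed manifold $F$ and normal bundle $\nu$, every equivariant class $\gamma$ satisfies

$$\int_{\mathcal M}\gamma=\int_F\frac{\gamma|_F}{\tilde e(\nu)}.$$

Apply this to $\gamma=\tilde e(E)\alpha^\kappa$. Its degree is $4b+4\kappa=\dim\mathcal M$, so the left side is the ordinary integral obtained by setting $\tau=0$.

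On the right, $c_b(E')$ has degree $2b$ on $F$, and each of the $\kappa$ factors (8) has degree at least $2$ on $F$. These degrees already add up to $\dim_{\mathbb R}F=2n$. Only the leading terms of (7) and (8) can therefore contribute. Their powers of $2\tau$ cancel, because $b+\kappa=n$. We obtain

$$\int_{\mathcal M}e(E)\,p_1(\mathcal S)^\kappa=\pm\int_Fc_b(E')\,\omega^\kappa. \tag{9}$$

**Step 3: positivity.** The halved sizes satisfy $2(s/2)^2\le H(m/2)^2$. By Lemma 8, some holomorphic section $\sigma_Z$ of $E'$ has a transverse zero. All nearby $Z$ also give sections with a zero, and almost all of these sections are transverse everywhere.

The zero set $\mathcal Y$ of such a section is a nonempty compact complex manifold of dimension $\kappa$. It is Poincaré dual to $c_b(E')$. Hence

$$\int_Fc_b(E')\,\omega^\kappa=\int_{\mathcal Y}\omega^\kappa>0.$$

By (9), $e(E)\ne0$. ∎

*Proof of Proposition 6.* By the implicit function theorem, the transverse real zero in Lemma 8 persists under small changes of $B^{(1)},B^{(2)}$. The matrix $G$ stays near $I$, so it stays invertible. By (6), this proves the first claim.

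Now let $m$ and $s$ be even. Let $\Sigma\subset\mathcal M_{\mathbb R}(m,s)$ be the set where some $\Lambda_h$ is not the graph of an invertible matrix. It is a finite union of submanifolds of positive codimension.

For almost every $Z$, the section $\sigma_Z$ and its restrictions to these submanifolds are transverse to zero. Its zero set is then a manifold of dimension $Hm^2-2s^2$, and it is nonempty by Lemma 9. It meets $\Sigma$ in finitely many manifolds of strictly smaller dimension, where negative dimension means empty. So it has a point outside $\Sigma$.

For almost every $Z$, both $C^{(i)}$ are also invertible. By (6), the invertible matrix $G$ at this zero agrees with $B^{(i)}(C^{(i)})^{-1}$ on the $s$-dimensional space $C^{(i)}P^{(i)}$. Thus the pair $\big(B^{(i)}(C^{(i)})^{-1}\big)_{i=1,2}$ is solvable for almost every $Z$.

By Fubini's theorem, we can fix invertible $C^{(1)},C^{(2)}$ for which this holds for almost every $(B^{(1)},B^{(2)})$. Right multiplication by $(C^{(i)})^{-1}$ is a linear isomorphism, so almost every pair is solvable. ∎

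### B.4 End of Strict Inclusion

*Proof of sufficiency in Theorem 3.* We may take $s=\lfloor m/2\rfloor\ge1$ and work in pretrained coordinates. Let $S_1,\dots,S_H$ be arbitrary $d\times d$ matrices of rank at most $m$. We construct $Q,K$ with

$$Q_h^\top K_h=S_h\ \text{ for all }h,\qquad \operatorname{rank}(Q-I)\le d-s,\qquad\operatorname{rank}(K-I)\le d-s.$$

The same construction applies to $(O,V)$ and to every layer.

**Step 1: a preliminary key matrix.** Choose $\bar K_h\in\mathbb R^{m\times d}$ of rank $m$ whose row space contains that of $S_h$. For generic $U\in\mathbb R^{d\times s}$, all $U_h$ and $\bar K_hU$ have rank $s$. After multiplying each $\bar K_h$ on the left by an invertible matrix, we may assume $\bar K_hU=U_h$.

Thus $\bar K-I$ has nullity at least $s$, and so does its transpose. Choose $W\in\mathbb R^{d\times s}$ of rank $s$ with $\bar K^\top W=W$. Write $S_h=\bar Q_h^\top\bar K_h$.

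**Step 2: refactor each head.** Let $\mathcal W_h=\operatorname{im}W_h\subset\mathbb R^m$, of dimension $w_h\le s$. Let $a_h\le m-w_h$ be the rank of $\bar Q_h$ modulo $\mathcal W_h$.

Choose a generic $R\in\mathbb R^{d\times s}$. Since $s\le m-w_h$, the block $R_h$ has rank $s$ modulo $\mathcal W_h$. Also, $\bar Q_hR$ has rank $\min(s,a_h)$ modulo $\mathcal W_h$.

Define $M_h$ on $\mathcal W_h\oplus\operatorname{im}R_h$ by

$$M_hW_h=W_h,\qquad M_hR_h=\bar Q_hR.$$

Its image so far has codimension $\max(a_h-s,0)$ in $\mathcal W_h+\operatorname{im}\bar Q_h$. This is at most $m-w_h-s$, the number of dimensions on which $M_h$ is still undefined. We can therefore extend $M_h$ to $\mathbb R^m$ so that $\operatorname{im}M_h\supseteq\operatorname{im}\bar Q_h$.

Define $Q_h$ on $\operatorname{im}R$ by $Q_hR=R_h$. On a basis of a complement, choose preimages under $M_h$ so that $M_hQ_h=\bar Q_h$ on all of $\mathbb R^d$. Put $K_h=M_h^\top\bar K_h$. Then

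$$Q_h^\top K_h=S_h,\qquad QR=R,\qquad K^\top W=\sum_h\bar K_h^\top M_hW_h=W.$$

Both $R$ and $W$ have rank $s$, so both updates have rank at most $d-s$. ∎

### B.5 Instability Below Equality

*Proof of Theorem 4 and of necessity in Theorem 3.* Here $s>m/2$. Work in pretrained coordinates, and let $\Pi=[I_m\ 0]$, so that $\Pi v=v_1$. Define $\theta^*$ by

$$Q^*_h=(2+h/H)\Pi,\qquad K^*_h=\Pi,\qquad V^*=V^0,\qquad O^*=O^0.$$

Its score matrices are distinct, and its $T_h$ are nonzero.

Suppose $\theta\in\Theta_r$ satisfies

$$\|Q_h^\top K_h-c_h\Pi^\top\Pi\|\le\varepsilon\qquad(h=1,\dots,H)$$

for some $c_h\in[2,3]$ and $0\le\varepsilon\le1$. Let $\beta$ be the largest norm of a block $Q_h$ or $K_h$. We claim that

$$36H\beta^2\varepsilon\ge1. \tag{10}$$

Assume otherwise. The $m$-th singular value of $Q_h^\top K_h$ is at least $2-\varepsilon\ge1$. Hence $\beta\ge1$, and the $m$-th singular values of $Q_h$ and $K_h$ are at least $1/\beta$.

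For a unit vector $v\in\ker(Q-I)$,

$$\|v_h\|=\|Q_hv\|\le\beta\|K_h^\top Q_hv\|\le\beta(3\|v_1\|+\varepsilon).$$

Summing squares gives $1\le\sqrt H\beta(3\|v_1\|+\varepsilon)$. Since $\sqrt H\beta\varepsilon<1/2$, we get

$$\|v_1\|\ge\frac1{6\sqrt H\beta}.$$

The same bound holds for unit vectors $u\in\ker(K-I)$.

So $\Pi$ is injective on both kernels. Their images in $\mathbb R^m$ have dimension greater than $m/2$ and therefore share a nonzero vector. Choose unit vectors $v,u$ in the two kernels with $v_1,u_1$ positively proportional. Since $v^\top Q_1^\top K_1u=v_1^\top u_1$,

$$\varepsilon\ge\big|v^\top(Q_1^\top K_1-c_1\Pi^\top\Pi)u\big|=(c_1-1)\|v_1\|\|u_1\|\ge\frac1{36H\beta^2}.$$

This contradiction proves (10), and with it part 1.

If $f_{\theta^*}$ belonged to $\mathcal F_r$, Lemma 5 would give such a $\theta$ with $\varepsilon=0$, contradicting (10). Hence $\mathcal F_r\ne\mathcal F_{\rm full}$.

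Finally, $\Theta_r$ is closed. If an approximating sequence had a bounded subsequence, it would have a limit point in $\Theta_r$ computing $f_{\theta^*}$. This is impossible, which proves part 2. ∎

### B.6 An Obstruction in Odd Dimensions

Take $N=1$, $\varphi_1=\mathrm{id}$, $d=H=2$, $r=1$ and $Q^0=K^0=I$. By Theorem 2(1), $\mathcal R_1$ has positive measure.

Consider targets with nonzero $T_h$ and with distinct score matrices that are both close to

$$\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

These targets form a nonempty open set of weights. Suppose LoRA reproduces one of them with matrices $Q,K$, and take unit vectors $v\in\ker(Q-I)$ and $u\in\ker(K-I)$. By Lemma 5, after reordering the target heads,

$$v^\top S_hu=v_hu_h\qquad(h=1,2).$$

When both $S_h$ equal the displayed matrix, these equations say $v_1u_1=v_2u_2$ and $v_1u_2+v_2u_1=0$. Equivalently, $(v_1+iv_2)(u_1+iu_2)=0$, which has no solution in real unit vectors. By compactness, there is no solution for nearby $S_h$ either.

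So the complement of $\mathcal R_1$ also has positive measure, and Theorem 2(2) is false without a parity assumption.
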